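# A Short Proof of Minimax-Optimal Reward-Agnostic Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an inhomogeneous Markov decision process with $S$ states, $A$ actions and horizon $H$. Li, Yan, Chen and Fan proved that, for small $\varepsilon$, on the order of
$$\frac{H^3SA}{\varepsilon^2}\ \text{ episodes (times one logarithm)},$$
collected without seeing any reward, suffice to find $\varepsilon$-optimal policies for polynomially many fixed reward functions. We give a short proof of this theorem. The learner explores greedily with a bonus inversely proportional to a discounted visit count, and then solves the empirical MDP. The argument needs no occupancy estimation, convex optimization, online learning, sample splitting or pessimism. It keeps the single logarithm and also yields the companion reward-free theorem. An appendix uses the same tools to prove the theorem for the original algorithm.

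## 1 Introduction

Data in reinforcement learning are often gathered before anyone has decided what to optimize. One would like to know how many additional episodes this costs, compared with exploring for a known objective.

### 1.1 Reward-agnostic exploration

Suppose that polynomially many reward functions are fixed in advance but hidden until exploration ends. Li et al. (2024, Theorem 1) showed that hiding them costs essentially nothing at high accuracy. Their bound of $\widetilde O(H^3SA/\varepsilon^2)$ episodes matches the lower bound for a single known reward (Domingues et al., 2021).

Their proof estimates the occupancy distributions of all policies, solves optimal design problems by Frank–Wolfe iterations, draws a fresh dataset, subsamples it, and appeals to the theory of pessimistic offline RL. The only other proof of this rate that we know is due to Ridel and Cohen (2026). They replace the first two components by online mirror descent over occupancy measures, and keep the fresh dataset and the pessimistic planner. This improves the lower-order term but puts a cubed logarithm in the leading term. We ask:

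> *Can the theorem, including its logarithmic factor, be obtained from greedy exploration and ordinary planning?*

### 1.2 This paper

The answer is yes. Let $n(h,s,a)$ be the visit counts after $K$ episodes, and let $\gamma$ be an offset of order $H^2S$, up to logarithms. The proof revolves around one number,
$$u=\max_\pi\ \mathbb E^\pi\sum_{h=1}^H\frac{1}{n(h,s_h,a_h)+\gamma}.$$

- *Exploration makes $u$ small.* A telescoping sum and Jensen's inequality give $u\le160\,HSA/K$.
- *Small $u$ makes planning accurate.* Solving the empirical MDP is the same as solving the true MDP with a perturbed reward. A single self-bounding inequality controls the perturbation in terms of $u$.

| Paper | Leading term | Lower-order term | Exploration | Policy learning |
|---|---|---|---|---|
| Li et al. (2024) | $\frac{H^3SA}{\varepsilon^2}\log$ | $\frac{H^7S^4A^4}{\varepsilon}$ | occupancy estimates, Frank–Wolfe, fresh data | pessimistic |
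| Ridel and Cohen (2026) | $\frac{H^3SA}{\varepsilon^2}\log^3$ | $\frac{H^4S^2A}{\varepsilon}$ | online mirror descent, fresh data | pessimistic |
| This paper | $\frac{H^3SA}{\varepsilon^2}\log$ | $\frac{H^4S^2A}{\varepsilon}$ | one greedy loop | plug-in |

*Table 1: Total number of episodes for small $\varepsilon$. Logarithms are omitted from the lower-order terms.*

### 1.3 Notation

We write $[H]=\{1,\dots,H\}$ and $y_+=\max\{y,0\}$, and set $y/0=\infty$ for $y\ge0$. Operations on functions and inequalities between them are pointwise. The symbol $\lesssim$ hides a constant that depends at most on the exponent $p$ in Theorem 1.

## 2 Problem formulation

**Basics of Markov decision processes.** Let $\mathcal X=[H]\times\mathcal S\times\mathcal A$ and $D=|\mathcal X|=HSA$. An episode starts at $s_1\sim\rho$. At step $h$ it visits the triple $x_h=(h,s_h,a_h)$ and moves to $s_{h+1}\sim P_{x_h}$. Both $\rho$ and $P$ are unknown. Policies are deterministic and Markov. For a reward $r:\mathcal X\to[0,1]$, we write $V^\pi$ for the value function of $\pi$, $V^\star$ for the optimal value function, and $\pi^\star$ for an optimal policy.

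A *state function* is a sequence $f=(f_h)$ of real functions on $\mathcal S$ with $f_{H+1}=0$. For $x=(h,s,a)$, let $(Pf)(x)$ and $\mathsf{Var}(f)(x)$ be the mean and variance of $f_{h+1}$ under $P_x$. Put $f_1(\rho)=\mathbb E_{s\sim\rho}f_1(s)$. For $c:\mathcal X\to\mathbb R$, define
$$J^\pi(c)=\mathbb E^\pi\sum_{h=1}^Hc(x_h),\qquad \|c\|=\max_\pi J^\pi(|c|).$$
These expectations always refer to the true MDP. The map $\|\cdot\|$ is a seminorm and is monotone in $|c|$. By Cauchy–Schwarz, $\|\sqrt{cc'}\|\le\sqrt{\|c\|\,\|c'\|}$ for $c,c'\ge0$.

**Learning processes and goals.** The learner collects episodes with no reward information. It is then given a reward and must return a policy $\widehat\pi$ without further sampling. The policy is *$\varepsilon$-optimal* if $V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le\varepsilon$. The *reward-agnostic* problem requires this for each of $M$ rewards chosen independently of the data. The *reward-free* problem requires it for all rewards.

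## 3 Algorithm

### 3.1 A two-stage algorithm

Given a budget of $K$ episodes and $\delta\in(0,1)$, set
$$L=\log\frac{4(S+M)DK}{\delta},\qquad \beta=2HSL,\qquad \ell=\log(eK).$$
Let $z_k(x)\in\{0,1\}$ indicate whether episode $k$ visits $x$, and let $n_k=\sum_{j<k}z_j$. Let $\widehat P_k$ be the empirical kernel of the first $k-1$ episodes, taken to be uniform at unvisited triples.

**Stage 1: exploration.** Start from $m_1=0$. For $k=1,\dots,K$, compute backward in $h$
$$U_k=\min\Big\{1,\ \frac{2\beta}{m_k}+\widehat P_kW_k\Big\},\qquad W_{k,h}(s)=\max_aU_k(h,s,a).\tag{1}$$
Play one episode with the policy $\pi_k$ that is greedy for $U_k$. Then update the discounted counts:
$$m_{k+1}=e^{-\ell/K}(m_k+z_k).\tag{2}$$

**Stage 2: policy learning.** Put $\widehat P=\widehat P_{K+1}$. Given $r$, run value iteration on $(\widehat P,r)$. Denote the resulting value function by $\widehat V$, and return the greedy policy $\widehat\pi$.

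### 3.2 Computational efficiency

Each episode and each reward requires one backward pass, which takes $O(HS^2A)$ operations.

### 3.3 Intuition

With ordinary counts in (1), the bonuses collected at a triple would form a harmonic series. That gives $u\lesssim D\log K/K$, which is one logarithm too large. The discount in (2) increases the bound on the collected bonuses by only a constant factor. It also makes the true counts at least $\ell$ times the average discounted counts, and this cancels the logarithm.

## 4 Main results

**Theorem 1 (Reward-agnostic RL).** *Fix $M$ reward functions, $K\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the algorithm of Section 3 satisfies, for each of these rewards,*
$$V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le152\sqrt{\frac{H^3SAL}{K}}+5120\,\frac{H^4S^2AL\ell}{K}.\tag{3}$$
*In particular, let $M\le(HSA)^p$ and $\varepsilon\in(0,1)$, and suppose that*
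$$K\ge c_K\frac{H^3SA}{\varepsilon^2}\log\frac{KH}{\delta},\qquad KH\ge N\ge c_N\sqrt{H^9S^7A^7K}\,\log\frac{HSA}{\delta},\tag{4}$$
*where $c_K,c_N$ are large constants depending only on $p$. Then, on the same event, all $M$ returned policies are $\varepsilon$-optimal.*

Condition (4) is the hypothesis of Li et al. (2024, Theorem 1), with the degree $p$ of their polynomial made explicit. Their algorithm spends $K+NH$ episodes, whereas ours spends $K$. Appendix A proves the same conclusion under (4) for their algorithm as well.

**Theorem 2 (Reward-free RL).** *Run the algorithm with $M=1$. With probability at least $1-\delta$, bound (3) holds for all rewards simultaneously, with $SL$ in place of $L$ under the square root. In particular, all returned policies are $\varepsilon$-optimal if (4) holds with $H^3S^2A$ in place of $H^3SA$.*

This recovers the guarantee of Li et al. (2024, Theorem 2).

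## 5 Prior art

**Reward-aware exploration.** We split the model error into a part involving $V^\star$ and a correction bounded coordinate by coordinate. This device comes from Azar et al. (2017). Lemma 2 is a form of the total variance argument of Azar et al. (2013). Discounted counts are familiar from nonstationary bandits (Garivier and Moulines, 2011), and (10) is a scalar version of the discounted potential lemma of Russac et al. (2019).

**Reward-free and task-agnostic exploration.** The two problems were formulated by Jin et al. (2020) and Zhang et al. (2020), respectively. Wu et al. (2021) treat linear families of rewards.

The closest algorithm to ours is RF-Express (Ménard et al., 2021). It combines a clipped recursion with $1/n$ bonuses and plug-in planning, and attains the reward-free rate $\widetilde O(H^3S^2A/\varepsilon^2)$. Recursion (1) is a variant of theirs with discounted counts. Controlling a quantity like $u$ and pairing it with the total variance is the strategy of Li et al. (2024), who build on Kiefer and Wolfowitz (1960). Ridel and Cohen (2026) obtain such coverage by feeding rewards of the form $1/(n+\gamma)$ to an online learner.

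Our contribution is to show that an RF-Express-type scheme already attains the reward-agnostic rate, to give a short analysis of it, and to use discounting to remove the extra logarithm.

**Offline RL.** Both earlier proofs use pessimistic value iteration in the style of Li et al. (2022). Here it appears only in Appendix A.

## 6 Analysis for reward-agnostic exploration (proof of Theorem 1)

Throughout, $\eta=1/(2H)$, so that $(1-\eta)^H\ge1/2$ and $(1+\eta)^H\le2$.

### 6.1 Preliminary facts

The only external result we need is Bernstein's inequality (Boucheron et al., 2013, Section 2.8). It states that, with probability at least $1-2e^{-t}$, the average of $n$ i.i.d. variables in $[0,B]$ with variance $v$ lies within $\sqrt{2vt/n}+Bt/n$ of its mean.

**Lemma 1.** *With probability at least $1-\delta/2$, the following hold for all $k\le K+1$:*
$$|(\widehat P_k-P)f|\le\eta P|f|+\frac{B\beta}{n_k}\qquad\text{for all }B>0\text{ and all state functions with }|f|\le B,\tag{5}$$
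$$|(\widehat P_k-P)V^\star|\le\sqrt{\frac{2L\,\mathsf{Var}(V^\star)}{n_k}}+\frac{H\beta}{n_k}\qquad\text{for each of the }M\text{ rewards}.\tag{6}$$

*Proof.* For each $x=(h,s,a)$, draw $K$ independent successors from $P_x$ in advance, and use the $j$-th one at the $j$-th visit. Apply Bernstein's inequality with $t=L$ to every prefix of every list, for the $S$ state indicators and the $M$ functions $V^\star_{h+1}$. The total failure probability is at most $2DK(S+M)e^{-L}=\delta/2$. Since $L\le\beta$, we get (6). The indicators give
$$|\widehat P_{k,x}(s')-P_x(s')|\le\sqrt{\frac{2LP_x(s')}{n_k(x)}}+\frac{L}{n_k(x)}\le\eta P_x(s')+\frac{2HL}{n_k(x)},\tag{7}$$
where the last step is AM–GM. Multiply by $|f_{h+1}(s')|$ and sum over $s'$ to get (5). ∎

**Lemma 2.** *Let $0\le f\le H$ be a state function and let $g\ge0$. Suppose $f_h(s)\ge(Pf-g)(h,s,a)$ for all $(h,s,a)$. Then $J^\pi(\mathsf{Var}(f))\le2H^2+2HJ^\pi(g)$ for every $\pi$. In particular, $\|\mathsf{Var}(V^\star)\|\le2H^2$.*

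*Proof.* Shift the index in the first square below, and then use $a^2-b^2\le2H(a-b)_+$ for $a,b\in[0,H]$:
$$\begin{aligned}
J^\pi(\mathsf{Var}(f))&=\mathbb E^\pi\sum_h\big[f_{h+1}(s_{h+1})^2-(Pf)(x_h)^2\big]\le\mathbb E^\pi\sum_h\big[f_h(s_h)^2-(Pf)(x_h)^2\big]\\
&\le2H\,\mathbb E^\pi\sum_h\big[f_h(s_h)-(Pf)(x_h)+g(x_h)\big]=2H\big(f_1(\rho)+J^\pi(g)\big).
\end{aligned}$$
For $f=V^\star$, the Bellman equation allows $g=0$. ∎

### 6.2 Main steps

Write $n=n_{K+1}$, and put
$$\gamma=H\beta\ell,\qquad w=\frac1{n+\gamma},\qquad u=\|w\|.$$

**Step 1: each episode explores nearly as well as any policy.** We show that, on the event of Lemma 1,
$$\Big\|\frac1{m_k+H\beta}\Big\|\le16\,J^{\pi_k}\Big(\frac1{m_k+\beta}\Big).\tag{8}$$
Drop the index $k$ from $m,U,W$. Since $0\le W\le1$ and $m\le n_k$, (1) and (5) give
$$\min\Big\{1,\ \frac\beta m+(1-\eta)PW\Big\}\ \le\ U\ \le\ \frac{4\beta}{m+\beta}+(1+\eta)PW.\tag{9}$$
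Here we used $\min\{1,3\beta/m\}\le4\beta/(m+\beta)$. Where $m=0$, we have $U=1$ and (9) is immediate.

Let $T$ be the optimal value function for the reward $\beta/(m+H\beta)$. This reward is at most $\beta/m$. It is also at most $1/H$, so $T\le1$. The left half of (9) therefore gives $W_h\ge(1-\eta)^{H+1-h}T_h$ by backward induction. The right half can be unrolled along the greedy policy $\pi_k$. Together these yield
$$\frac\beta2\Big\|\frac1{m+H\beta}\Big\|=\frac{T_1(\rho)}2\le W_1(\rho)\le8\beta\,J^{\pi_k}\Big(\frac1{m+\beta}\Big),$$
which is (8).

**Step 2: bounding $u$.** By (2), $m_k+\beta+z_k\le e^{\ell/K}(m_{k+1}+\beta)$. Also $\beta\ge1$, and $y\le2\log(1+y)$ on $[0,1]$. Hence, at every triple,
$$\sum_{k=1}^K\frac{z_k}{m_k+\beta}\le2\sum_{k=1}^K\Big(\log\frac{m_{k+1}+\beta}{m_k+\beta}+\frac\ell K\Big)\le2\log(1+K)+2\ell\le4\ell.\tag{10}$$

Let $Y_k=\sum_xz_k(x)/(m_k(x)+\beta)$. Its conditional mean given the earlier episodes is $\overline Y_k=J^{\pi_k}(1/(m_k+\beta))$. We have $0\le LY_k\le LH/\beta\le1$, and $e^{-y}\le1-y/2$ on $[0,1]$. Thus $\exp(L\overline Y_k/2-LY_k)$ has conditional mean at most one. Apply Markov's inequality to the product over $k$. With probability at least $1-e^{-L}\ge1-\delta/2$,
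$$\sum_k\overline Y_k\le2\sum_kY_k+2\le10D\ell,\tag{11}$$
where the last step is (10). From now on, assume both (11) and the event of Lemma 1.

Each visit contributes at most $\sum_{i\ge1}e^{-i\ell/K}\le K/\ell$ to $\sum_km_k$. So $\frac1K\sum_{k\le K}m_k\le n/\ell$, and Jensen's inequality gives
$$\ell w=\frac1{n/\ell+H\beta}\le\frac1K\sum_{k=1}^K\frac1{m_k+H\beta}.$$
Take seminorms and apply (8) and (11). The factor $\ell$ cancels, leaving
$$u\le\frac{160\,D}{K}.\tag{12}$$

**Step 3: bounding the planning error by $u$.** Fix one of the $M$ rewards and put $\Delta=(\widehat P-P)\widehat V$. Since
$$r+\widehat P\widehat V=(r+\Delta)+P\widehat V,$$
the pair $(\widehat V,\widehat\pi)$ is optimal in the *true* MDP for the reward $r+\Delta$. This has two consequences. First,
$$V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le J^{\widehat\pi}(\Delta)-J^{\pi^\star}(\Delta)\le2\|\Delta\|.\tag{13}$$
Second, $|\widehat V-V^\star|\le G$, where $G$ is the optimal value function for the reward $|\Delta|$. For every $\pi$ and $h$ we have $\mathbb E^\pi G_h(s_h)\le\|\Delta\|$, because one may follow $\pi$ before step $h$ and then act optimally for $|\Delta|$. Summing over $h$ gives
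$$\big\|P|\widehat V-V^\star|\big\|\le H\|\Delta\|.\tag{14}$$

Next, at every triple,
$$|\Delta|\le\eta P|\widehat V-V^\star|+2\sqrt{L\,\mathsf{Var}(V^\star)\,w}+4H\gamma w.\tag{15}$$
Indeed, if $n<\gamma$, then $|\Delta|\le H\le2H\gamma w$. If $n\ge\gamma$, add (6) to (5) with $f=\widehat V-V^\star$ and $B=H$, and use $1/n\le2w$ and $\beta\le\gamma$.

Take seminorms in (15). By (14), Cauchy–Schwarz and Lemma 2,
$$\|\Delta\|\le\tfrac12\|\Delta\|+2\sqrt{2H^2Lu}+4H\gamma u.$$
Combining this with (13), we obtain
$$V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le12H\sqrt{Lu}+16H\gamma u.\tag{16}$$

**Step 4: conclusion.** Substituting (12) and $\gamma=2H^2SL\ell$ into (16) proves (3).

Now assume (4) and $M\le D^p$. We may take $A\ge2$, since otherwise there is only one policy. Put $\iota=\log(D/\delta)\ge\log2$. The second condition in (4) forces $K\ge c_N^2D^7\iota^2$. Hence $L\lesssim\log(KH/\delta)$ and $L\lesssim\iota\ell$. Since $\ell^3\lesssim K^{2/7}$, the squared ratio of the second term in (3) to the first is of order
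$$\frac{H^5S^3AL\ell^2}{K}\lesssim\frac{D^5\iota\,\ell^3}{K}\lesssim\frac{D^5\iota}{K^{5/7}}\lesssim1.$$
The right side of (3) is therefore $\lesssim\sqrt{H^3SA\log(KH/\delta)/K}$. By the first condition in (4), it is at most $\varepsilon$ when $c_K$ is large. ∎

## 7 Analysis for reward-free exploration

Let $r$ be any reward. Multiply the first inequality in (7) by $|V^\star_{h+1}(s')-(PV^\star)(x)|$, sum over $s'$, and apply Cauchy–Schwarz. This gives
$$|(\widehat P-P)V^\star|\le\sqrt{\frac{2SL\,\mathsf{Var}(V^\star)}{n}}+\frac{HSL}{n}.$$
Since $SL\le\beta$, (6) holds for all rewards at once with $SL$ in place of $L$. Steps 1 and 2 do not involve the reward. Steps 3 and 4 go through with the same replacement under the square roots. This proves Theorem 2. ∎

## 8 Discussion

The leading term in the sample complexity implied by (3) dominates when $\varepsilon\lesssim1/(HS\ell)$. We do not know whether the optimal reward-agnostic rate holds for all $\varepsilon$. Chen and Zhang (2026) prove that it does, up to logarithms, if the rewards are visible during exploration. Our explorer also replans after every episode, whereas that of Li et al. collects its data in $H+1$ batches.

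## Appendix A. The algorithm of Li, Yan, Chen and Fan

Nothing above depends on this appendix. We show that, under (4) and $M\le D^p$, the original algorithm also returns $M$ policies that are all $\varepsilon$-optimal with probability at least $1-\delta$. The outline is that of Li et al. (2024). A one-step recursion replaces their union bound over policies, and Lemma 2 replaces their two-pass variance estimate. As before, $A\ge2$ and $\iota=\log(D/\delta)$.

**The procedure.** Put $\kappa=1/(KH)$ and $\xi=c_\xi D^3\iota$. The constants $c_\xi$ and $c_{\mathsf b}$ (below) are large, and are fixed before $c_K$ and $c_N$. Let $\mathcal X_h$ be the set of triples at step $h$, and let $d^\pi(x)$ be the probability that $\pi$ visits $x$.

The procedure builds estimates $\widetilde\rho,\widetilde P$ one step at a time. Using them in the forward recursion for $d^\pi$ defines $\widetilde d^\pi$. Both $d$ and $\widetilde d$ extend linearly to mixtures of policies. Call a mixture $\mu$ a *design* for $I\subseteq\mathcal X$ if
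$$\max_\pi\sum_{x\in I}\frac{\kappa+\widetilde d^\pi(x)}{\kappa+\widetilde d^\mu(x)}\le2|I|.\tag{17}$$

1. Let $\widetilde\rho$ be the empirical law of $N$ initial states. For $h=1,\dots,H-1$, play a design $\mu_h$ for $\mathcal X_h$ for $N$ episodes. Let $N_x$ count their visits to $x\in\mathcal X_h$. Let $\widetilde P_x$ be the empirical transition law if $N_x>\xi$, and zero otherwise.
2. Play a design $\mu$ for $\mathcal X$ for $K$ episodes. From each $x$, keep $\nu(x)$ randomly chosen transitions, or all of them if there are fewer, where
$$\nu=\big\lfloor\big(K\widetilde d^\mu/4-K\xi/(8N)-3\iota\big)_+\big\rfloor.$$
3. Let $\widehat P$ and $\widehat{\mathsf{Var}}$ now refer to the retained data, and be zero where there are none. Compute $\widehat Q=(r+\widehat P\widehat V-b)_+$ and $\widehat V_h(s)=\max_a\widehat Q(h,s,a)$, and return the greedy policy. The penalty, with $\nu$ replaced by the retained count if that is smaller, is
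$$b=\min\Big\{H,\ \sqrt{c_{\mathsf b}\iota\,\widehat{\mathsf{Var}}(\widehat V)/\nu}+c_{\mathsf b}H\iota/\nu\Big\}.$$

**Step 1: the designs are found.** Let $q=|I|\ge2$. While the maximum in (17) equals $tq$ with $t>2$, the Frank–Wolfe subroutine mixes in a maximizing policy with weight $\alpha=(t-1)/(tq-1)$. Let $y_x$ be the summands in (17) for that policy. The update multiplies $\prod_{x\in I}(\kappa+\widetilde d^\mu(x))$ by
$$\prod_{x\in I}(1-\alpha+\alpha y_x)\ge(1-\alpha)^{q-1}(1-\alpha+\alpha tq)=t\Big(1+\frac{1-1/t}{q-1}\Big)^{1-q}\ge te^{1/t-1}\ge\frac2{\sqrt e}.$$
The product always lies in $[\kappa^q,(1+\kappa)^q]$. So there are at most $6q\log(1+KH)$ updates, fewer than the subroutine's limit of $\lfloor50q\log(KH)\rfloor$.

**Step 2: the occupancy estimates.** A binomial variable $X$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$, and hence
$$\mathbb P(X<\mathbb EX/2-3\iota)\le e^{-3\iota}\le\delta/(4D).\tag{18}$$
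Use (18), and derive (7) conditionally on the counts in each batch. With probability at least $1-\delta/2$, for all $h<H$ and $x\in\mathcal X_h$,
$$N_x\ge\frac N2d^{\mu_h}(x)-3\iota,\qquad|\widetilde\rho-\rho|\le\eta\rho+\frac{CH\iota}{N},\qquad|\widetilde P_x-P_x|\le\eta P_x+\frac{CH\iota}{N_x}\ \text{ if }N_x>\xi,$$
with $C$ universal. Whether or not $N_x>\xi$, it follows that
$$\sum_{s'}\big(\widetilde P_x-(1+\eta)P_x\big)_+\lesssim\frac{HS\iota}{N_x+\xi},\qquad\sum_{s'}\big((1-\eta)P_x-\widetilde P_x\big)_+\lesssim\frac{\xi}{N_x+\xi}.\tag{19}$$
We claim that, for all $\pi$ and $h$,
$$e_h:=\sum_{\mathcal X_h}\big(\widetilde d^\pi-(1+\eta)^hd^\pi\big)_+\le\frac\xi{2N},\qquad e_h':=\sum_{\mathcal X_h}\big((1-\eta)^hd^\pi-\widetilde d^\pi\big)_+\lesssim\frac{D\xi}N.\tag{20}$$
At the first step, $e_1,e_1'\lesssim HS\iota/N$. Suppose the first bound in (20) holds for all policies through step $h$. Then $d^{\mu_h}\ge\widetilde d^{\mu_h}/2-\xi/(4N)$ on $\mathcal X_h$. As $N\kappa\le1$, this gives $N_x+\xi\ge\frac N4(\kappa+\widetilde d^{\mu_h}(x))$. By (17),
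$$\sum_{x\in\mathcal X_h}\frac{\widetilde d^\pi(x)}{N_x+\xi}\le\frac{8SA}N.$$
For $\theta=1\pm\eta$, the state marginal of $\widetilde d^\pi-\theta^{h+1}d^\pi$ at step $h+1$ equals
$$\sum_{x\in\mathcal X_h}\Big[\theta\big(\widetilde d^\pi-\theta^hd^\pi\big)(x)\,P_x+\widetilde d^\pi(x)\big(\widetilde P_x-\theta P_x\big)\Big].$$
With (19), this yields
$$e_{h+1}\le(1+\eta)e_h+O(HS^2A\iota/N),\qquad e'_{h+1}\le e'_h+O(SA\xi/N).$$
The same recursions hold at all earlier steps. Thus $e_{h+1}\lesssim H^2S^2A\iota/N$ and $e'_{h+1}\lesssim D\xi/N$, with constants independent of $c_\xi$. For large $c_\xi$, this completes the induction.

**Step 3: coverage.** By (20), $d^\mu\ge\widetilde d^\mu/2-\xi/(4N)$. By (18), outside an event of probability $\delta/4$, every $x$ is visited at least $\nu(x)$ times in the last batch.

Redefine $\gamma=HK\xi/N\ge\xi$ and $w=1/(\nu+\gamma)$. Then $\nu+\gamma\ge\frac K4(\kappa+\widetilde d^\mu)$. So (17) and (20) give, for every $\pi$,
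$$J^\pi(w)\le2\sum_x\widetilde d^\pi(x)w(x)+\frac2\gamma\sum_he_h'\lesssim\frac DK.\tag{21}$$

**Step 4: planning.** Condition on the first $NH$ episodes, which determine $\nu$. For the analysis, fill any deficient sample up to size $\nu(x)$ with fresh draws. This changes nothing on the event of Step 3.

Condition further on the $K$ trajectories up to $x_h$ and on the samples retained at earlier steps. The sample at step $h$ then consists of $\nu(x)$ independent draws from each $P_x$. This law does not depend on the further conditioning, so samples at different steps are independent. In particular, $\widehat V_{h+1}\in[0,H]^{\mathcal S}$ is independent of the sample at step $h$.

At each $x$, apply Bernstein's inequality to $\widehat V_{h+1}$ and to $(\widehat V_{h+1}-(P\widehat V)(x))^2$. The latter has variance at most $H^2v(x)$, where $v=\mathsf{Var}(\widehat V)$. Outside an event of probability $\delta/4$, for all $M$ rewards,
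$$|(\widehat P-P)\widehat V|\lesssim\sqrt{\iota v/\nu}+H\iota/\nu,\qquad|\widehat{\mathsf{Var}}(\widehat V)-v|\le v/2+O(H^2\iota/\nu).$$
For large $c_{\mathsf b}$, these bounds and the case distinction used for (15) give
$$|(\widehat P-P)\widehat V|\le b\lesssim\sqrt{\iota vw}+H\gamma w.$$
Hence $r+P\widehat V-2b\le\widehat Q\le r+P\widehat V$. The upper bound implies $\widehat V\le V^{\widehat\pi}$. Unrolling the lower bound along $\pi^\star$ then shows that the suboptimality is at most $2Z$, where $Z=J^{\pi^\star}(b)$. Lemma 2 with $g=2b$, Cauchy–Schwarz and (21) give
$$Z\lesssim\sqrt{(H^2+HZ)\,\iota D/K}+H\gamma D/K.$$
Solving for $Z$, and using $\iota\le\gamma$, we find
$$Z\lesssim\sqrt{\frac{H^3SA\iota}K}+\frac{H^2D\xi}N\le\sqrt{\frac{H^3SA\iota}K}+\frac{c_\xi}{c_N}\sqrt{\frac{H^3SA}K},$$
where the last step uses the lower bound on $N$ in (4). Condition (4) also gives $\iota\le\log(KH/\delta)$, so $2Z\le\varepsilon$ for large $c_K,c_N$. The failure probabilities sum to at most $\delta$. ∎
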